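# Minimax rates for testing quasi-concavity of nonparametric multiple regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study tests of quasi-concavity of a regression function on $[0,1]^d$, $d\ge2$, against $s$-Hölder alternatives separated in $L_2$. The design is uniform, the regression function is bounded, and the errors are conditionally sub-Gaussian with unknown law. When the null functions are also $s$-Hölder, we determine the minimax separation rate, up to logarithmic factors, for every $d\ge 2$ and $s>0$. The rate has four regimes. For $s\le2$ it is attained by a single test that adapts to $s$ and is valid for all bounded quasi-concave functions, continuous or not. This cannot extend to all $s$: if $d\ge5$ and $s>20d/(3d-12)$, validity without smoothness costs a power of the sample size. The tests search over large finite sets and are not computationally efficient.

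## 1 Introduction

We observe independent copies $(V_i,Y_i)$, $i=1,\dots,n$, of a pair $(V,Y)$ that satisfies
$$Y=f(V)+\varepsilon,\qquad V\in\mathcal V:=[0,1]^d,\quad d\ge2 .$$
Our goal is to test whether $f$ is *quasi-concave*. This means that its upper level sets are convex, or equivalently that
$$f(a_1v_1+\dots+a_{d+1}v_{d+1})\ge\min_i f(v_i)\tag{1}$$
for every convex combination. Quasi-concavity is the usual restriction on utility and production functions [3], since it is preserved by increasing transformations of the response.

Song, Chen and Kato [18], building on [1], test concavity with local simplex statistics whose validity needs no smoothness of $f$. They point out that it is unclear how to treat quasi-convexity, for which a least favourable configuration is hard to identify. They also raise the problem of $L_2$ separation rates in several dimensions. We take up these two questions together. The obstacle is the minimum in (1). Quasi-concavity is not preserved by sums or local averages, so arguments based on convex cones or on smoothing do not apply.

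### 1.1 Separation rates

The following conditions are assumed throughout.

**(C1)** $V$ is uniform on $\mathcal V$, and $|f|\le1$.

**(C2)** $\mathbb E[e^{u\varepsilon}\mid V]\le e^{u^2}$ for all real $u$. The conditional law of $\varepsilon$ is otherwise unknown.

Let $\mathcal Q$ be the class of quasi-concave functions $\mathcal V\to[-1,1]$. With $k=\lceil s\rceil-1$, let $\mathcal H^s$ consist of the functions whose partial derivatives of orders $0,\dots,k$ are bounded by one, and whose derivatives of order $k$ have increments at most $|x-y|_\infty^{s-k}$.

Fix $\alpha\in(0,1)$. For a null class $\mathcal F_0\subset\mathcal Q$, let $\rho_n(\mathcal F_0,s)$ be the infimum of those $\rho$ for which some test $\phi$ satisfies
$$\sup_{f\in\mathcal F_0}\mathbb P(\phi=1)+\sup_{f\in\mathcal H^s:\ \operatorname{dist}(f,\mathcal Q)\ge\rho}\mathbb P(\phi=0)\le\alpha .$$
Distances between functions are in $L_2(\mathcal V)$, and both suprema also range over the error laws in (C2). Define
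$$p(s)=\begin{cases}\max\big\{\frac{d+1}2,\frac{d-1+2s}{1+s}\big\},&s\le1,\\[2pt] \frac1s+\frac{d-1}2,&1\le s\le2,\\[2pt] \frac ds,&s\ge2,\end{cases}\qquad \beta(s)=\frac1{2+p(s)},\qquad\gamma(s)=\min\Big\{\beta(s),\frac{2s}{4s+d}\Big\}.$$

### 1.2 Our contributions

**Statistical contributions.** Under (C1)–(C2), we show that $\rho_n(\mathcal Q\cap\mathcal H^s,s)$ equals $n^{-\gamma(s)}$ up to logarithmic factors (Corollary 3.4). The regimes are as follows.

| Smoothness | Exponent $\gamma(s)$ |
|---|---|
| $0<s\le s_*$ | $2s/(4s+d)$ |
| $s_*\le s\le1$ | $\min\{2/(d+5),\ (1+s)/(4s+d+1)\}$ |
| $1\le s\le2$ | $2s/((d+3)s+2)$ |
| $s\ge2$ | $s/(2s+d)$ |

Here $s_*=2/3$ for $d=2$, and $s_*=(2-d+\sqrt{d^2+12d+4})/8$ for $d\ge3$.

For $s\le2$, one test attains these rates simultaneously and is valid over all of $\mathcal Q$ (Theorem 3.2). It needs no least favourable configuration. On the other hand, for $d\ge5$, no test that is valid over $\mathcal Q$ has a separation exponent above $20/(3d+28)$, however smooth the alternatives are (Theorem 3.6). We also find that $\beta(s)$ is the minimax exponent for estimating a function in $\mathcal Q\cap\mathcal H^s$ (Corollary 3.5).

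**Technical contributions.** An entropy bound for $\mathcal Q\cap\mathcal H^s$ does not give validity over $\mathcal Q$, since a poor fit may reflect roughness of $f$ rather than a failure of (1). We prove two approximation theorems for quasi-concave functions that need not be smooth. In each, the approximation error is controlled by a quantity that can be bounded from the data.

### 1.3 Related work

Minimax tests of positivity, monotonicity and convexity in one dimension are studied in [4, 12], and general convex hypotheses in [5]. The projection method of [9] concerns convex cones. The spline tests of [14] cover quasi-convexity in one variable. Least squares estimation of multivariate quasi-convex functions is studied in [16]. For $d\ge4$, that paper obtains the $L_2$ rate $n^{-1/(d+1)}$ for bounded functions on a ball, which agrees with the limit of our estimation rate as $s\downarrow0$.

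Several of our tools are standard. Fitting on one subsample and estimating the residual norm on another follows [17]; see also [2]. Lower bounds by moment matching come from [7, 12, 15], and the rate $n^{-2s/(4s+d)}$ is Ingster's [11]. A rough mean is confounded with the noise in [19]. Describing a convex set by its distances from a spherical net is due to Dudley [8], and dyadic boxes at the boundary are used in [10].

### 1.4 Organization of the paper

Section 2 states the approximation theorems. Section 3 constructs the tests and gives the upper and lower bounds. The longer proofs are in Appendices A and B.

### 1.5 Notation

We write $\|\cdot\|$ for the $L_2(\mathcal V)$ norm, and $|\cdot|$ for Euclidean norm, volume or cardinality. Put $L=\log n$. A *bandwidth* is a number $h=2^{-j}$ with $j\ge0$ an integer, and the *$h$-cells* are the dyadic cubes of side $h$ in $\mathcal V$. The spaces of functions that are constant, respectively affine, on each $h$-cell are $\mathcal S_h^0$ and $\mathcal S_h^1$. Their orthogonal projections are $\Pi_h^0$ and $\Pi_h^1$, and $\Pi_W$ is the projection onto a subspace $W$.

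Constants $c,C$ may change from line to line. They depend only on $d$, except in Section 3.3 and Appendix B, where they may also depend on the other fixed parameters.

## 2 Approximation of quasi-concave functions

The first theorem treats $s\le1$. What matters for testing is that the coefficient of the last term is small.

**Theorem 2.1.** *Let $0<s\le1$ and $0<\epsilon\le1/4$. There is a finite set $\mathcal N\subset\mathcal Q$ with $\log|\mathcal N|\le C\epsilon^{-p(s)}\log^{d+2}(1/\epsilon)$ such that*
$$\operatorname{dist}(g,\mathcal N)\le C\epsilon\log^{1/2}(1/\epsilon)+\tfrac15\operatorname{dist}(g,\mathcal H^s)\qquad\text{for every }g\in\mathcal Q .$$

*Proof.* See Appendix A.1. ∎

Although local averages destroy quasi-concavity, local infima preserve it. The next lemma compares the two.

**Lemma 2.2.** *Let $g\in\mathcal Q$ and let $r\le1/16$ be a bandwidth. There is $g_r\in\mathcal Q$ such that $g_r(x)$ lies between the smallest and the largest average of $g$ over the $r$-cells contained in $\{y:|y-x|_\infty\le7r\}$. Consequently, if $|f(x)-f(y)|\le d|x-y|_\infty$ for all $x,y$, then*
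$$\operatorname{dist}(f,\mathcal Q)\le C\big(r+\|\Pi_r^0(f-g)\|\big).\tag{2}$$

*Proof.* Let $\iota$ be the homothety of $\mathcal V$ onto $[4r,1-4r]^d$, and put $g_r(x)=\inf_{|y|_\infty\le r}g(\iota(x)+y)$. This is an infimum of quasi-concave functions, so $g_r\in\mathcal Q$. It is at most the average of $g$ over the cell containing $\iota(x)$.

Now let $z=\iota(x)+y$. The convex set $\{g>g(z)\}$ omits $z$, so $g\le g(z)$ on an open halfspace whose boundary passes through $z$. This halfspace contains an open orthant at $z$, and hence the interior of a cell within $2r$ of $z$. The average over that cell is at most $g(z)$. This proves the first claim. Bounding $|g_r-f|$ by $Cr$ plus the absolute averages of $g-f$ over the nearby cells gives (2). ∎

For bandwidths $r<h$, define the *roughness*
$$\mathcal R(g)=\|(\Pi_r^1-\Pi_h^1)g\|+\frac rh\|(\Pi_h^1-\Pi_h^0)g\|.$$

**Theorem 2.3.** *There are constants $c_1,C_1>0$ with the following property. If $r\le c_1h$ and $\tau\ge r$, then $\mathcal G=\{g\in\mathcal Q:\mathcal R(g)\le\tau\}$ has a finite subset $\mathcal N$ with*
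$$\log|\mathcal N|\le Ch^{-1}r^{-(d-1)/2}\log^3(1/r),\qquad \sup_{g\in\mathcal G}\ \min_{g'\in\mathcal N}\|\Pi_h^1(g-g')\|\le C_1\tau .$$

*Proof.* The idea is that an affine function on an $h$-cell is determined by two of its level sets. In each direction it therefore suffices to locate about $1/h$ level sets of $g$ to accuracy $r$. See Appendix A.2. ∎

## 3 Tests for quasi-concavity: statistical guarantees

### 3.1 Test statistics

Split the sample into halves $I_1,I_2$ of sizes $n_1,n_2$. Given a finite class $\mathcal M$, let $\hat u(\mathcal M)$ minimize
$$\|u\|^2-\frac2{n_1}\sum_{i\in I_1}Y_iu(V_i)\qquad\text{over }u\in\mathcal M.$$
Given a function $u$ and a subspace $W$ with orthonormal basis $(e_k)$, put $R_i=Y_i-u(V_i)$ and
$$T=\frac1{n_2(n_2-1)}\sum_{i\ne j\in I_2}R_iR_j\sum_ke_k(V_i)e_k(V_j),\qquad\widehat D(u,W)=\sqrt{\max(T,0)}.$$

**Lemma 3.1.** *Let $u$ and the members of $\mathcal M$ be bounded by $C$.*

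*(i) If $\mathcal M$ lies in a closed subspace $W$, then with probability at least $1-1/n$,*
$$\|\hat u(\mathcal M)-\Pi_Wf\|\le\operatorname{dist}(\Pi_Wf,\mathcal M)+C\sqrt{(\log|\mathcal M|+L)/n}.$$

*(ii) If $u$ and a finite-dimensional $W$ depend only on the first half, then with probability at least $1-L^{-2}$,*
$$\big|\widehat D(u,W)-\|\Pi_W(f-u)\|\big|\le CL(\dim W)^{1/4}n^{-1/2}.$$

*Proof.* (i) Let $u^*\in\mathcal M$ be closest to $\Pi_Wf$. By (C1)–(C2), $\mathbb E|Y(u-u^*)(V)|^k\le C^kk!\,\|u-u^*\|^2$ for $k\ge2$. Write $a=\|\hat u-\Pi_Wf\|$, $b=\|u^*-\Pi_Wf\|$ and $\zeta=C\sqrt{(\log|\mathcal M|+L)/n}$. Bernstein's inequality, a union bound and Pythagoras' theorem give $a^2\le b^2+\zeta(a+b)+\zeta^2$. Hence $a\le b+2\zeta$.

(ii) Put $D=\|\Pi_W(f-u)\|$. Given the first half, $\mathbb ET=D^2$, and Hoeffding's variance formula gives $\operatorname{Var}T\le C(D^2/n+\dim W/n^2)$. By Chebyshev's inequality, $|T-D^2|\le\zeta D+\zeta^2$ with $\zeta=CL(\dim W)^{1/4}n^{-1/2}$. Hence $|\widehat D-D|\le2\zeta$. ∎

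Put $\tau_s=L^{d+1}n^{-\gamma(s)}$. We use two kinds of tests.

**Test I$(s)$, for $0<s\le1$.** Take $\mathcal N$ from Theorem 2.1 with $\epsilon=n^{-\beta(s)}$, and let $\hat u=\hat u(\mathcal N)$. Choose a bandwidth $r\asymp n^{-2/(4s+d)}$, and let $W$ be the span of $\mathcal S_r^0$ and $\hat u$. Reject if
$$\widehat D(\hat u,W)>\tfrac14\operatorname{dist}(\hat u,\mathcal H^s)+\tau_s .$$

**Test II$(s)$, for $1\le s\le2$.** Choose bandwidths $h\asymp n^{-\beta(s)/s}$ and $r\asymp n^{-\beta(s)}$ with $r\le c_1h$. Take $\mathcal N$ from Theorem 2.3 with $\tau=\tau_s$, and let $\hat u=\hat u(\Pi_h^1\mathcal N)$. Estimate the roughness by
$$\widehat{\mathcal R}=\widehat D(0,\mathcal S_r^1\ominus\mathcal S_h^1)+\frac rh\widehat D(0,\mathcal S_h^1\ominus\mathcal S_h^0).$$
Reject if $\widehat{\mathcal R}\le\tau_s/2$ and $\widehat D(\hat u,\mathcal S_h^1)>(C_1+1)\tau_s$.

**Combining multiple bandwidths.** Let $s$ range over the multiples of $1/\lceil L\rceil$ in $(0,2]$. The test $\phi_n$ rejects if any of the corresponding tests rejects. At $s=1$ both kinds are used.

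### 3.2 Size validity and power

**Theorem 3.2.** *Assume (C1)–(C2). For some $C$ depending only on $d$, and all $n\ge C$:*

*(i) $\mathbb P(\phi_n=1)\le C/L$ for every $f\in\mathcal Q$;*

*(ii) $\mathbb P(\phi_n=0)\le C/L$ for every $s>0$ and every $f\in\mathcal H^s$ with $\operatorname{dist}(f,\mathcal Q)\ge CL^{d+1}n^{-\gamma(\min(s,2))}$.*

*Proof.* We work on the event where all $O(L)$ applications of Lemma 3.1 succeed. It has probability at least $1-C/L$.

The remainders in that lemma are $o(\tau_s)$, uniformly over the grid. In part (i) they are at most $CL^{(d+2)/2}n^{-\beta(s)}$. In part (ii) they are at most $CLr^{-d/4}n^{-1/2}$. For Test I this is $CLn^{-2s/(4s+d)}$. For Test II it is at most $CLr$, because $\gamma(s)=\beta(s)\le2/(d+4)$ when $1\le s\le2$.

*Size.* Let $f\in\mathcal Q$. For Test I, Theorem 2.1 gives
$$\|f-\hat u\|\le o(\tau_s)+\tfrac15\|f-\hat u\|+\tfrac15\operatorname{dist}(\hat u,\mathcal H^s).$$
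Hence $\widehat D(\hat u,W)\le\frac14\operatorname{dist}(\hat u,\mathcal H^s)+o(\tau_s)$, and the test accepts.

For Test II, if $\mathcal R(f)>\tau_s$, then $\widehat{\mathcal R}>\tau_s/2$. Otherwise Theorem 2.3 gives $\widehat D(\hat u,\mathcal S_h^1)\le C_1\tau_s+o(\tau_s)$. The test accepts in both cases.

*Power.* Let $f\in\mathcal H^{s_0}$ and suppose that $\phi_n$ accepts. Let $s$ be the largest grid point not exceeding $\min(s_0,2)$. If there is none, then (ii) is vacuous, because $\operatorname{dist}(f,\mathcal Q)\le1$. Since $\gamma$ is Lipschitz, it suffices to show that $\operatorname{dist}(f,\mathcal Q)\le C\tau_s$.

Suppose that $s_0\le1$. In Test I$(s)$ we have $\hat u\in W$ and $\|f-\Pi_Wf\|\le r^s$. Therefore
$$\|f-\hat u\|\le\widehat D(\hat u,W)+o(\tau_s)\le\tfrac14\|f-\hat u\|+\tau_s+o(\tau_s).$$
As $\hat u\in\mathcal Q$, the claim follows.

Suppose that $s_0>1$. In Test II$(s)$, Taylor's theorem gives $\mathcal R(f)\le C(h^s+r)=o(\tau_s)$, so $\widehat{\mathcal R}\le\tau_s/2$. Acceptance then implies $\|\Pi_h^1(f-g)\|\le C\tau_s$ for some $g\in\mathcal N$. Both $f$ and $g$ have roughness at most $\tau_s$, so $\|\Pi_r^1(f-g)\|\le C\tau_s$. Now apply (2). ∎

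### 3.3 Lower bounds and minimax rates

**Theorem 3.3.** *Assume (C1)–(C2). For every $s>0$ and all large $n$,*
$$\rho_n(\mathcal Q\cap\mathcal H^s,s)\ge c\max\{L^{-2}n^{-\beta(s)},\ n^{-2s/(4s+d)}\}.$$
*The first of the two bounds holds even if the errors are known to be standard normal.*

*Proof.* See Appendices B.1 and B.2. ∎

**Corollary 3.4 (Separation rates).** *Assume (C1)–(C2). For every $s>0$ and all large $n$,*
$$cL^{-2}n^{-\gamma(s)}\le\rho_n(\mathcal Q\cap\mathcal H^s,s)\le CL^{d+1}n^{-\gamma(s)}.$$
*If $s\le2$, the same bounds hold for $\rho_n(\mathcal Q,s)$.*

*Proof.* By Theorems 3.2 and 3.3, only the upper bound for $s>2$ remains. The class $\mathcal H^s$ has $\epsilon$-nets of log-cardinality at most $C\epsilon^{-d/s}$ [13]. Lemma 3.1(i) thus gives an estimator $\hat u$ with error at most $Cn^{-s/(2s+d)}$, with probability at least $1-1/n$. Reject if $\operatorname{dist}(\hat u,\mathcal Q)$ exceeds this bound. ∎

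**Corollary 3.5 (Estimation).** *Assume (C1)–(C2). For every $s>0$ and all large $n$,*
$$cn^{-\beta(s)}\le\inf_{\hat f}\sup_{f\in\mathcal Q\cap\mathcal H^s}\mathbb E\|\hat f-f\|\le CL^{d+1}n^{-\beta(s)},$$
*where the supremum also ranges over the error laws.*

*Proof.* For the upper bound, use the estimator $\hat u$ of Test I, Test II or the preceding proof, according as $s\le1$, $1<s\le2$ or $s>2$. In the second case, note that $\|f-\Pi_h^1f\|\le Ch^s$. The lower bound is proved at the end of Appendix B.1. ∎

The next theorem shows that some restriction on $s$ is needed in the last sentence of Corollary 3.4.

**Theorem 3.6 (Cost of validity without smoothness).** *Assume (C1)–(C2) and $d\ge5$. For every $s>0$ and $\xi_0>0$, and all large $n$,*
$$\rho_n(\mathcal Q,s)\ge n^{-20/(3d+28)-\xi_0}.$$
*In particular, if $s>20d/(3d-12)$, then $\rho_n(\mathcal Q,s)$ exceeds $\rho_n(\mathcal Q\cap\mathcal H^s,s)$ by a power of $n$.*

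*Proof.* We write a smooth function that violates (1), up to a negligible error, as the mean of a random quasi-concave function whose fluctuations cannot be detected. See Appendix B.3. ∎

### 3.4 Discussions

For concavity, the rate $n^{-s/(2s+d)}$ is attainable for every $s$ without smoothness under the null. The bounded concave functions form a convex set, so one can separate a pilot estimator from this set by a hyperplane and test that one linear inequality on fresh data. The loss in Theorem 3.6 is therefore due to the non-convexity of $\mathcal Q$.

The first regime in the table depends on the error variance being unknown. With standard normal errors, $\widehat D^2$ in Test I can be replaced by the positive part of $n_2^{-1}\sum_{i\in I_2}R_i^2-1$. This estimates $\|f-\hat u\|$ to order $n^{-1/4}$. For $d\ge3$ the exponent then becomes $\beta(s)$ for all $s$.

We do not determine the exact exponent of $\rho_n(\mathcal Q,s)$ for $s>2$, or the sharp logarithmic factors. Whether the rates can be attained in polynomial time is also left open.

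## Appendix A Proofs of the approximation theorems

### A.1 Proof of Theorem 2.1

Put $\Lambda=\log(1/\epsilon)$, $w=\epsilon^{2/(1+s)}$ and $b=w^s$. Then $bw=\epsilon^2$ and $\epsilon\le b\le1$. Let $\eta$ be a small constant.

**Step 1: construction.** Cover $[\epsilon^2,1-\epsilon^2]$ by $O(\Lambda)$ intervals of the form $[2^{-j-1},2^{-j}]$, $j\ge1$, and their reflections about $1/2$. Their products give $O(\Lambda^d)$ boxes $B$. The concentric enlargements $B^*$ by the factor $3/2$ lie in $\mathcal V$ and have bounded overlap.

Fix a box. For each $\Delta\in\{b,b/2,\dots\}$ with $\Delta\ge\epsilon$, put $\delta=\eta\epsilon^2/\Delta$. For $t\in\Delta\mathbb Z\cap[-1,2]$, let $K_t=B^*\cap\{g\ge t\}$. If $|K_t|<\epsilon^4$, set $P_{t,\Delta}=\emptyset$. Otherwise choose a polytope with
$$K_t\subset P_{t,\Delta}\subset z_t+(1+\delta)(K_t-z_t),\tag{3}$$
where $z_t$ is the centre of the John ellipsoid of $K_t$.

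We may require this polytope to have at most $C\delta^{-(d-1)/2}$ vertices, all on a fixed grid of mesh $c\epsilon^6$. To see this, use John's theorem to choose affine coordinates in which the closure of $K_t$ lies between the centred balls of radii $1$ and $d$. By [6], a convex body of bounded diameter is within Hausdorff distance $\delta/8$ of a polytope with $C\delta^{-(d-1)/2}$ vertices. Apply this to $(1+\delta/2)K_t$. The John ellipsoid has semi-axes at least $c\epsilon^4$, so rounding to the grid moves the vertices by at most $\delta/8$ in these coordinates. Comparing support functions gives (3).

On $B$ define
$$\hat g(x)=\min_\Delta\ \min\{t\in\Delta\mathbb Z\cap[-1,2]:x\notin P_{t,\Delta}\},$$
and set $\hat g=0$ outside the boxes. The logarithm of the number of possible functions $\hat g$ is at most
$$C\Lambda^{d+1}\sum_\Delta\Delta^{-1}(\Delta/\epsilon^2)^{(d-1)/2}\le C\Lambda^{d+2}\epsilon^{-(d-1)}\max\{\epsilon^{(d-3)/2},b^{(d-3)/2}\}=C\Lambda^{d+2}\epsilon^{-p(s)}.$$

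**Step 2: small errors.** Discard the complement of the boxes and the sets $K_t$ of volume less than $\epsilon^4$. Within a box the latter are nested, so the discarded volume is at most $C\epsilon^2$. Elsewhere,
$$0\le\hat g-g\le\Delta(1+k_\Delta),\qquad k_\Delta(x):=|\{t:x\in P_{t,\Delta}\setminus K_t\}|.$$
By (3), $\int_Bk_\Delta\le C\epsilon^2\Delta^{-2}|B|$. So the set where $\hat g-g>\Delta$ has volume at most $C\epsilon^2/\Delta^2$. Summing over $\Delta$, the region where $k_b\le10$ contributes at most $C\Lambda\epsilon^2$ to $\|\hat g-g\|^2$.

**Step 3: large errors.** Fix $f\in\mathcal H^s$ and take $\Delta=b$, so that $\delta=\eta w$. Define
$$A_t=\{x\in (B\cap P_{t,b})\setminus K_t:|t-f(x)|\ge2b\},$$
$$E_t=\{x\in B^*:t\text{ lies between }f(x)\text{ and }g(x),\ |t-f(x)|\ge b\}.$$
The levels counted by $k_b(x)$ are distinct multiples of $b$. Hence, where $k_b>10$,
$$(\hat g-g)^2\le Cb^2k_b^2\le Cb\sum_t|t-f|\,1_{A_t}.\tag{4}$$

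Apply to $A_t$ the homotheties with centre $z_t$ and ratios $e^{\pm2j\delta}$, $1\le j\le1/(20\eta)$. Use the minus sign at points where $f<t$, and the plus sign where $f>t$. Each point stays in $B^*$ and moves by at most $w$ in each coordinate, so $f$ changes by at most $b$.

By (3), the images for different ratios are disjoint. Contracted points lie in $K_t$, and expanded points lie outside it. Thus all images lie in $E_t$, and $|t-f|$ is at least half its original value. The Jacobians are bounded below, so
$$\int_{A_t}|t-f|\le C\eta\int_{E_t}|t-f|.$$
We also have $b\sum_t|t-f|1_{E_t}\le(g-f)^2$ pointwise. Integrating (4) and summing over the boxes gives
$$\|\hat g-g\|^2\le C\Lambda\epsilon^2+C\eta\|g-f\|^2.$$
Choose $\eta$ so that the last coefficient is at most $1/100$. Finally, replace each possible $\hat g$ by a member of $\mathcal Q$ that is nearest to it up to $\epsilon$. This at most doubles the error and adds $\epsilon$. ∎

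### A.2 Proof of Theorem 2.3

Put $\Lambda=\log(1/r)$. We choose a small constant $\eta\le1/64$, and then $c_1$ much smaller than $\eta$. We attach a label to each $g\in\mathcal G$ and show that two functions with the same label are close. Taking one function for each label proves the theorem.

**Step 1: two geometric facts.** Let $\mathcal Y$ be a $\sqrt r$-net of the sphere of radius $2\sqrt d$ about the origin, with $|\mathcal Y|\le Cr^{-(d-1)/2}$. For compact convex $K\subset\mathcal V$, let $D_y(K)$ be the Euclidean distance from $y$ to $K$. Set $D_y(\emptyset)=4\sqrt d$.

Suppose that $K\ne\emptyset$ and $x\in\mathcal V\setminus K$. Let $q$ be the point of $K$ nearest to $x$, and put $\nu=(x-q)/|x-q|$. Choose $y\in\mathcal Y$ within $\sqrt r$ of the point where the ray from $q$ through $x$ meets the sphere. We call $y$ the *witness* of $(x,K)$.

We have $D_y(K)\ge\langle y-q,\nu\rangle$. The components of $y-q$ and $y-x$ orthogonal to $\nu$ have length at most $\sqrt r$. Therefore
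$$D_y(K)\ge\max\{|y-q|,\ |y-x|+|x-q|\}-Cr.\tag{5}$$

Secondly, the part of a convex surface inside an $h$-cell $Q$ has area at most $2dh^{d-1}$. By the coarea formula,
$$|\{x\in Q:0<D_x(K)\le a\}|\le C(a/h)|Q|.\tag{6}$$

**Step 2: local estimates.** Take $g_r$ from Lemma 2.2. For $t\in r\mathbb Z$, let $K_t$ be the closure of $\{g_r\ge t\}$. For an $h$-cell $Q$ with centre $x_Q$, let $Q^\circ$ be the concentric cube of side $h/2$. Let $\ell_Q$ be the restriction of $\Pi_h^1g$ to $Q$, and put
$$e_Q=r+r|\nabla\ell_Q|+\Big(|Q|^{-1}\int_Q(\Pi_r^1g-\ell_Q)^2\Big)^{1/2}.$$
The definition of $\mathcal R$ and Lemma 2.2 give, respectively,
$$\sum_Q|Q|e_Q^2\le C\tau^2,\qquad\int_{Q^\circ}|g_r-\ell_Q|\le Ce_Q|Q|.\tag{7}$$
If $|x-x_Q|\le h/8$, then $g_r\le g_r(x)$ on a half-ball of radius $h/8$ inside $Q^\circ$. So (7) implies
$$g_r(x)\ge\min_Q\ell_Q-Ce_Q\qquad\text{for }|x-x_Q|\le h/8.\tag{8}$$

Put $m_Q(t)=|Q^\circ\cap(K_t\triangle\{\ell_Q\ge t\})|/|Q|$. By (7), $r\sum_{t\in r\mathbb Z}m_Q(t)\le C_2e_Q$ for a constant $C_2$. For a dyadic $\Delta\in[r,h]$, call an offset $u\in r\mathbb Z\cap[0,h)$ *good for* $(Q,\Delta)$ if
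$$\Delta\sum_{t\in u+\Delta\mathbb Z}m_Q(t)\le4C_2e_Q .$$
A uniformly chosen offset is good with probability at least $3/4$. By Hoeffding's inequality and a union bound, there are offsets $u_1,\dots,u_J$, with $J=\lceil C\Lambda\rceil$, such that for each $(Q,\Delta)$ more than half of them are good.

**Step 3: the label.** The label of $g$ has three parts.

(a) The offsets $u_1,\dots,u_J$.

(b) For each $y\in\mathcal Y$, the nondecreasing sequence $\lfloor D_y(K_t)/(\eta h)\rfloor$, $t\in r\mathbb Z$. It has at most $C/h$ jumps.

(c) For each $y$, $j$ and dyadic $\Delta\in[r,h]$, the integers $\lfloor D_y(K_t)/r\rfloor$ at certain levels $t\in u_j+\Delta\mathbb Z$. If $\Delta=h$, all these levels are used. Otherwise we use those within $C_3\Delta$ of a jump of the sequence in (b) for $y$, where $C_3$ is a large constant.

Levels outside $[-1,1]$ carry no information. Hence the logarithm of the number of labels is at most $C|\mathcal Y|h^{-1}\Lambda^3$, as required.

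Let $g$ and $g'$ have the same label, and mark the objects attached to $g'$ with primes. Fix $Q$ and omit its subscript from $\ell$ and $m$. Put
$$E=e_Q+e_Q',\qquad G=\max\{|\nabla\ell|,|\nabla\ell'|\},\qquad S=\sup_Q|\ell-\ell'|.$$
By (7), it suffices to prove that $S\le CE$.

**Step 4: a coarse comparison.** By (b), the sets $K_t$ and $K_t'$ are both empty or both nonempty. If $x\in K_t'\setminus K_t$ and $y$ is the witness of $(x,K_t)$, then (5) gives
$$|x-q|\le D_y(K_t)-D_y(K_t')+Cr.\tag{9}$$
By (b), this is at most $2\eta h$. By symmetry and (6), $|Q\cap(K_t\triangle K_t')|\le C\eta|Q|$.

The levels at which $\{\ell\ge t\}$ and $\{\ell'\ge t\}$ differ in $Q$ lie in an interval of length $C(S+Gh)$. Summing over those levels in $r\mathbb Z$, and using the equivalence of norms on affine functions, we get
$$S\le C|Q|^{-1}\int_{Q^\circ}|\ell-\ell'|\le CE+C\eta(S+Gh).$$
For small $\eta$ this gives $S\le CE+C\eta Gh$. We are done unless $Gh\ge C_4E$, where $C_4$ may be taken as large as we wish. In that case we may assume that $S\le Gh/100$ and that both gradients have length at least $G/2$.

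**Step 5: a fine comparison.** Let $\Delta$ be the largest dyadic number not exceeding $\min(h,Gh/800)$. Then $\Delta\ge r$, because $E\ge r$. Some offset $u_j$ is good for $(Q,\Delta)$ for both functions. So each of the two intervals $\ell(x_Q)\pm[Gh/400,Gh/200]$ contains a level $t\in u_j+\Delta\mathbb Z$ with
$$m(t)+m'(t)\le CE/(Gh).\tag{10}$$

Fix such a level, and let $B$ be the ball of radius $h/16$ about $x_Q$. Let $x\in (B\cap K_t')\setminus K_t$, with nearest point $q\in K_t$ and witness $y$. We claim that $(y,t)$ is recorded in (c). This is clear if $\Delta=h$.

Otherwise $\Delta>Gh/1600$. By (8), there is $t^-\in r\mathbb Z$ with $|t-t^-|\le CGh$ such that $K_{t^-}$ contains the ball of radius $h/8$ about $x_Q$. Since $|x-q|\le2\eta h$, it contains the ball of radius $h/32$ about $q$. By (5),
$$D_y(K_t)-D_y(K_{t^-})\ge h/32-Cr>\eta h .$$
The sequence in (b) therefore jumps between $t^-$ and $t$. This proves the claim when $C_3$ is large enough.

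Now (9) and (c) give $|x-q|\le Cr$. The same argument applies with $g$ and $g'$ exchanged. By (6), (10) and $E\ge rG$,
$$|B\cap(\{\ell\ge t\}\triangle\{\ell'\ge t\})|\le C|Q|E/(Gh).\tag{11}$$

Consider the disc $\{x:\ell(x)=t,\ |x-x_Q|\le h/32\}$. From each of its points $x$, a normal segment of length $|\ell(x)-\ell'(x)|/G\le h/100$ runs inside the set in (11). Thus the average of $|\ell-\ell'|$ over the disc is at most $CE$.

The two levels give parallel, coaxial discs of radii at least $ch$, lying at least $h/200$ apart. The supremum of the absolute value of an affine function over $Q$ is bounded by a constant times its absolute averages over two such discs. Hence $S\le CE$. ∎

## Appendix B Proofs of the lower bounds

We use the following observation three times.

**Lemma B.1.** *Let $v_-,v_0,v_+$ map a measure space of mass $\mu$ into $A\subset\mathcal V$, with image measures at most $C$ times Lebesgue measure. Suppose that $v_0=(v_-+v_+)/2$ and $\min f(v_\pm)\ge f(v_0)+a$, where $a>0$. Then $\int_A(f-g)^2\ge ca^2\mu$ for every $g\in\mathcal Q$.*

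*Proof.* By (1), $|f-g|\ge a/2$ at one of the three points. Square and integrate. ∎

### B.1 The bound $L^{-2}n^{-\beta(s)}$

The errors are standard normal here. Write $v=(x,z)$ with $x\in[0,1]^{d-1}$. For a small real $h>0$, put
$$A=h^{\max(s,1)},\qquad R=\max(h,\sqrt A),\qquad\kappa=A/R^2\le1.$$
We say that we are in the *steep case* if $s<1$ and $d\ge3$.

**Step 1: a family of functions.** Choose about $R^{-(d-1)}$ disjoint balls of radius $R$ in $[0,1]^{d-1}\cap\{|x|\le1/2\}$. Denote their centres by $x_j$, and write $y_j=(x-x_j)/R$. Let $q$ be smooth, convex and nondecreasing, constant on $[0,1/16]$, and equal to the identity on $[1/4,\infty)$. Define
$$\Phi(x)=-\kappa|x|^2+A\sum_j\{|y_j|^2-q(|y_j|^2)\},\qquad F(v)=z+\Phi(x).$$
The function $\Phi$ is concave. It is affine where $|y_j|\le1/4$, and has Hessian $-2\kappa I$ outside the balls $|y_j|\le1/2$.

Choose levels $t_k$ throughout $[1/8,1/2]$, with spacing $3h^s$ in the steep case and $3h$ otherwise. Let $\chi:\mathbb R\to[0,1]$ be smooth, supported in $(-1,1)$, and equal to one on $[-1/2,1/2]$. Let $\psi$ be smooth, supported in the open unit ball, and equal to $-|y|^2$ for $|y|\le1/2$. For a small constant $\theta_0$ and $|\theta_{jk}|\le\theta_0$, put
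$$G_\theta=F+A\sum_{j,k}\theta_{jk}\,\chi\Big(\frac{F-t_k}h\Big)\psi(y_j),\qquad f_\theta=c_0\,\Gamma(G_\theta).$$
Here $\Gamma$ is the identity, except in the steep case, where
$$\Gamma(u)=h^{s-1}\Big|(-\infty,u]\cap\bigcup_k[t_k-h,t_k+h]\Big|.$$

For fixed $x$, the map $F\mapsto G_\theta$ is increasing and preserves each interval $[t_k-h,t_k+h]$. So $f_\theta$ is affine in $\theta$. The coordinate $\theta_{jk}$ acts only on the cell $\{|y_j|<1,\ |F-t_k|<h\}$, whose volume is of order $hR^{d-1}$.

The perturbations have amplitude of order $b$, and the cells have total volume of order $\pi$. Here $(b,\pi)=(h^s,h^{1-s})$ in the steep case, and $(b,\pi)=(A,1)$ otherwise. Choose $h$ so that
$$nb^2hR^{d-1}=1.\tag{12}$$
In every case this gives $b\sqrt\pi=n^{-\beta(s)}$.

The derivatives of order $i$ of $G_\theta-z+\kappa|x|^2$ are $O(Ah^{-i})$. Thus $G_\theta$ has bounded Hölder norm of order $\max(s,1)$. In the steep case, the increment of $\Gamma$ over a length $l$ is at most $h^{s-1}l$ and at most $C(h^s+l)$, so $\Gamma$ is $s$-Hölder. Hence $f_\theta\in\mathcal H^s$ if $c_0$ is small.

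**Step 2: $f_\theta\in\mathcal Q$ when all $\theta_{jk}\ge0$.** We have $\{G_\theta\ge t\}=\{z\ge T(x)-\Phi(x)\}$, where the smooth function $T$ locally solves
$$T+A\theta_{jk}\chi\big((T-t_k)/h\big)\psi(y_j)=t.$$
Let $D=1+\theta_{jk}(A/h)\chi'\psi$, which lies in $[1/2,3/2]$. Differentiating twice and using $A\le h$, we obtain
$$\nabla T=-\theta_{jk}\frac{A\chi}{RD}\nabla\psi,\qquad\nabla^2T=-\frac{\kappa\theta_{jk}\chi}D\{\nabla^2\psi+O(\theta_0)\}.$$
Where $|y_j|\le1/2$, this Hessian is positive semidefinite. Elsewhere its norm is at most $2\kappa$. Thus $T-\Phi$ is convex and $G_\theta$ is quasi-concave. So is $f_\theta$, because $\Gamma$ is nondecreasing.

**Step 3: negative coordinates give separation.** Suppose that $\theta_{jk}=-\eta<0$. On the set $|y_j|\le1/4$, $|F-t_k|\le h/2$, the pair $(y_j,F)$ is an affine coordinate system, and $G_\theta=F+\eta A|y_j|^2$.

Displace a point with $|y_j|\le1/8$ and $|F-t_k|\le h/4$ by $\pm(e_1/8,-\eta Ay_{j1}/4)$, where $e_1$ is the first coordinate vector. Both maps preserve volume and increase $G_\theta$ by $\eta A/64$. By Lemma B.1, this cell contributes at least $c\eta^2b^2hR^{d-1}$ to $\operatorname{dist}(f_\theta,\mathcal Q)^2$.

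**Step 4: matching moments.** Let $m=\lceil L\rceil$. By the extremal property of Chebyshev polynomials, every polynomial $P$ of degree at most $m$ satisfies $|P(-m^{-2})|\le\cosh(2)\sup_{[0,1]}|P|$. By the Hahn–Banach theorem, there is a signed measure $\sigma$ on $[0,1]$, of total variation at most $4$, with $\int P\,d\sigma=P(-m^{-2})$ for all such $P$.

Normalize $\sigma_+$ and $\sigma_-+\delta_{-m^{-2}}$ to probability measures $\mu_0$ and $\mu_1$. They have the same first $m$ moments, and $\mu_1(\{-m^{-2}\})\ge1/4$.

Under prior $i\in\{0,1\}$, draw the $\theta_{jk}/\theta_0$ independently from $\mu_i$. Prior $0$ is supported on $\mathcal Q\cap\mathcal H^s$. Under prior $1$, Step 3 gives $\operatorname{dist}(f_\theta,\mathcal Q)\ge cL^{-2}n^{-\beta(s)}$ with probability tending to one.

By (12) and Chernoff's inequality, with probability tending to one each cell contains at most $Cb^{-2}$ design points. Given such a design, the cells have independent sufficient statistics with laws $N(a_{jk}\theta_{jk}/\theta_0,1)$. Here $0\le a_{jk}\le1$ if $c_0$ is small.

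If two mixing laws on $[-1,1]$ share $m$ moments, the total variation distance between their standard normal location mixtures is at most $(\sum_{l>m}1/l!)^{1/2}$. This follows from the Hermite expansion and the Cauchy–Schwarz inequality. The bound is $o(1/n)$, and there are at most $Cn$ cells. So the total variation distance between the two laws of the data tends to zero, which proves the testing bound.

For Corollary 3.5, restrict each $\theta_{jk}$ to $\{0,\theta_0\}$. By (12), neighbouring vertices of this hypercube have bounded Kullback–Leibler divergence. Assouad's lemma gives the lower bound $cb\sqrt\pi$. ∎

### B.2 The bound $n^{-2s/(4s+d)}$

Let $\psi$ be the difference of two small, disjoint, smooth bumps in the interior of $\mathcal V$. By Lemma B.1, both $\psi$ and $-\psi$ are at a positive distance from the quasi-concave functions. Let $\psi_j$ be the copy of $c_0h^s\psi$ rescaled to the $j$th $h$-cell. For all signs $\xi_j$, the function $f_\xi=\sum_j\xi_j\psi_j$ lies in $\mathcal H^s$ and satisfies $\operatorname{dist}(f_\xi,\mathcal Q)\ge ch^s$.

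Under the alternative, draw the signs uniformly and use standard normal errors. Under the null, take $f=0$ and $\varepsilon=Z+\xi\sum_j\psi_j(V)$. Here $Z$ is standard normal, and the sign $\xi$ is drawn afresh for each observation. This error satisfies (C2).

The likelihood ratio of one observation under $f_\xi$ is $1+\sum_j\xi_jT_j$, where $T_j=\tanh(\psi_j(V)Y)$. Under the null, the $T_j$ are centred and orthogonal, with common variance $\lambda\le Ch^{2s+d}$. Therefore
$$1+\chi^2=\mathbb E_{\xi,\xi'}\Big(1+\lambda\sum_j\xi_j\xi_j'\Big)^n\le\cosh(n\lambda)^{h^{-d}}\le\exp(Cn^2h^{4s+d}).$$
Taking $h$ to be a small multiple of $n^{-2/(4s+d)}$ completes the proof of Theorem 3.3. ∎

### B.3 Proof of Theorem 3.6

Put $\delta=n^{-8/(3d+28)-\xi_0/5}$. Write $v=(x,y,v_d)$ with $x\in[0,1]$ and $y\in[0,1]^{d-2}$. Let
$$z=(v_d-1/2-|y|^2)/(8d)\in[-1/8,1/8].$$

**Step 1: the alternative.** Let $f(v)$ be the root $t\in[-1/4,1/4]$ of
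$$U(t,x):=t+(t^2-\delta^2)x^2=z.$$
Since $\partial_tU\ge1/2$, the derivatives of $f$ are bounded uniformly in $\delta$. So $c_0f\in\mathcal H^s$ for a small $c_0$.

For $|t|\le\delta/2$, $x\in[1/3,2/3]$ and $|y|\le1/2$, take the two points of the level set $\{f=t\}$ whose first coordinates are $(x\pm1/3,y)$. Their midpoint has $z=U(t,x)-(\delta^2-t^2)/9$, so $f\le t-c\delta^2$ there. The three maps from $(t,x,y)$ are injective, with Jacobians bounded below. Lemma B.1 gives
$$\operatorname{dist}(c_0f,\mathcal Q)\ge c\delta^{5/2}.\tag{13}$$

**Step 2: a correction term.** For a small $\xi\in(0,1/6)$, let $a_i=\delta^{3/2-i\xi}$ for $i=0,1,2$, and let $\kappa=a_1/\delta$. Choose a smooth, compactly supported $m\ge0$ with
$$2(\sigma^2-1)+m(\sigma)m'(\sigma)\ge1\qquad\text{for all }\sigma\in\mathbb R.\tag{14}$$
For example, let $m$ be nondecreasing on $(-\infty,2]$, equal to $2(\sigma+3)$ on $[-2,2]$, and return to zero slowly afterwards. Let $M$ be smooth and compactly supported, with $M=1$ near the support of $m$. For independent $\omega\sim\mathrm{Unif}[0,2\pi]$ and $Z\sim N(0,1)$, put
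$$P(\sigma,x)=\delta(\sigma^2-1)x^2,\qquad\Xi(\sigma,x)=\delta^{1/2}m(\sigma)x\cos\omega+\kappa M(\sigma)Z.$$

Fix a large integer $K$, and define
$$\mathcal B(w)=\sum_{k=2}^K\frac{(-1)^k}{k!}\,\partial_\sigma^{k-1}\big\{\mathbb E(P+w+\Xi)^k-P^k\big\}.$$
Set $w_0=0$ and $w_{j+1}=\mathcal B(w_j)$. These functions vanish outside the support of $M$. Every term in $\mathcal B$ has degree at least two in quantities that are $O(\kappa)$. Induction therefore gives $w_{j+1}-w_j=O(\kappa^{j+2})$, together with all derivatives of any fixed order. Thus $w=w_K$ satisfies
$$\mathcal B(w)-w=O(\kappa^{K+2}),\qquad w=\tfrac12\partial_\sigma\mathbb E\,\Xi^2+O(\kappa^3).\tag{15}$$
In particular, $\partial_x^2w=\delta mm'+o(\delta)$. By (14), $P+w$ is convex in $x$ for every $\sigma$.

**Step 3: the null prior.** Let $\chi$ be smooth and compactly supported on $\mathbb R^{d-1}$, with $\sum_{k\in\mathbb Z^{d-1}}\chi^2(\cdot-k)=1$. Put $N=\sum_kZ_k\chi(\cdot-k)$, where the $Z_k$ are independent standard normal variables conditioned on $|Z_k|\le L$. Define
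$$\widetilde U(t,x,y)=U(t,x)+\delta w\Big(\frac t\delta,x\Big)+a_0m\Big(\frac t\delta\Big)x\cos\frac{c_2t}{a_0}+a_1M\Big(\frac t\delta\Big)N\Big(\frac t{a_2},\frac y{\sqrt{a_2}}\Big),$$
with $c_2=1/(8\sup m)$. Since $a_1L/a_2\to0$, we have $1/4\le\partial_t\widetilde U\le2$ for large $n$.

Let $g(v)$ be the root $t\in[-1/4,1/4]$ of $\widetilde U=z$. For each $t$, the function $\widetilde U+|y|^2/(8d)$ is the sum of a convex function of $x$, by Step 2, and a convex function of $y$. Hence $\{g\ge t\}$ is convex, and $g\in\mathcal Q$.

**Step 4: $\sup|\mathbb Eg-f|\le1/n$.** We start from
$$\mathbb Eg(v)=-\frac14+\int_{-1/4}^{1/4}\mathbb P(\widetilde U(t,x,y)\le z)\,dt.$$
Call an error *negligible* if it is smaller than every power of $1/n$, uniformly in $v$. At a negligible cost we may replace the value of $N$ by $Z$. The integrand is then $\Psi(t,c_2t/a_0)$, where the second argument of $\Psi$ is the phase of the cosine.

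Let $\bar\Psi(t)$ be the average of $\Psi(t,\cdot)$ over a period. The difference $\Psi-\bar\Psi$ vanishes when $m(t/\delta)=0$. Where $M=1$, $\Psi$ is the normal distribution function evaluated at a smooth function divided by $a_1$. Hence $\partial_t^j(\Psi-\bar\Psi)=O(a_1^{-j})$ everywhere.

If $H(t,\omega)$ has compact support in $t$ and mean zero in $\omega$, write $H=\partial_\omega H_1$ with $H_1$ of mean zero. Then
$$\int H(t,c_2t/a_0)\,dt=-\frac{a_0}{c_2}\int(\partial_tH_1)(t,c_2t/a_0)\,dt.$$
Each iteration gains a factor $a_0/a_1=\delta^\xi$. So replacing $\Psi$ by $\bar\Psi$ has a negligible cost.

It follows that $\mathbb Eg(v)/\delta$ is, up to a negligible error, the expectation of the root $\sigma$ of
$$\sigma+P+w+\Xi=\zeta,\qquad\zeta:=z/\delta,$$
taken on the event $|Z|\le L$. On the other hand, $f(v)/\delta$ is the root of $\sigma+P=\zeta$. The two roots coincide unless $\zeta$ lies in a fixed bounded interval.

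On that interval we use Lagrange's inversion formula. If $H$ and its derivatives up to order $K+1$ are $O(\epsilon)$, with $\epsilon\to0$, then the root of $\sigma+H(\sigma)=\zeta$ is
$$\zeta+\sum_{k=1}^K\frac{(-1)^k}{k!}\,\partial^{k-1}(H^k)(\zeta)+O(\epsilon^{K+1}).$$
Apply this with $\epsilon=\kappa L$ to both equations. Since $\mathbb E\,\Xi=0$, the expected difference of the roots is $-w+\mathcal B(w)+O((\kappa L)^{K+1})$. The claim follows from (15) when $K$ is large enough.

**Step 5: the two laws are close.** Under the null, use the random regression function $c_0g$ with standard normal errors. Let $\bar P$ be the resulting marginal law of one observation. It has regression function $c_0\mathbb Eg$. Its error is a standard normal variable plus a small, bounded, conditionally centred variable, so it satisfies (C2).

As the alternative, take $c_0f$ with this same error law. By Step 4, the law of the alternative sample is within $o(1)$ of $\bar P^n$ in total variation.

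Let $p_{g,v}$ be the $N(c_0g(v),1)$ density, and let $\bar p_v=\mathbb Ep_{g,v}$. For an independent copy $g'$ of $g$, put
$$k_v=\int\frac{(p_{g,v}-\bar p_v)(p_{g',v}-\bar p_v)}{\bar p_v}.$$
The divergence of the null mixture from $\bar P^n$ satisfies
$$1+\chi^2=\mathbb E\Big(1+\int k_v\,dv\Big)^n\le\mathbb E\exp\Big(n\int k_v\,dv\Big).$$

Let $t_0(v)$ be the value of $g(v)$ when $N=0$. Then $|g-t_0|\le Ca_1L\le a_2$. Convexity of the chi-square divergence and the Cauchy–Schwarz inequality give $|k_v|\le Ca_2^2$. Moreover $\mathbb Ek_v=0$, and $k_v=0$ unless $|t_0|\le C\delta$.

Partition this region according to the unit lattice cube that contains $(t_0/a_2,y/\sqrt{a_2})$. There are at most $C\delta a_2^{-d/2}$ pieces, each of volume at most $Ca_2^{d/2}$. On each piece, $k_v$ depends only on the variables $Z_k,Z_k'$ with nearby indices. The pieces can therefore be divided into a bounded number of groups, within each of which the integrals of $k_v$ are independent. Hölder's inequality and Hoeffding's lemma give
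$$1+\chi^2\le\exp\big(Cn^2\delta a_2^{4+d/2}\big)=\exp\big(Cn^2\delta^{(3d+28)/4-(d+8)\xi}\big).$$
This tends to one if $\xi$ is small enough. Hence the sum of the two error probabilities of any test is at least $1-o(1)$. Together with (13), this proves the first assertion. The second follows from Corollary 3.4, since $s/(2s+d)>20/(3d+28)$ exactly when $s>20d/(3d-12)$. ∎
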